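# Over-the-Air Computation Saves a Factor d/SNR in Federated Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ devices that play a $d$-dimensional linear bandit for $T$ rounds, with arbitrary history-dependent decision sets, and reach a server through $n$ uses of a noisy fading uplink. Over-the-air computation (AirComp) is usually credited with saving a factor $M$ over time-division multiple access (TDMA). We determine the true saving when every channel use is counted, including those that tell the server when to synchronize. Let $s=\min\{1,\mathrm{SNR}\}$. For long horizons, and for $n$ and $M$ above explicit polynomial thresholds, the minimax regret is $\tilde\Theta(Md\sqrt{T/\min\{n,M\}})$ with AirComp and $\tilde\Theta(Md\sqrt{T/\min\{ns/d,M\}})$ with TDMA. The saving is therefore $\tilde\Theta(d/s)$ along the whole trade-off, and it does not grow with $M$. In particular, $\tilde\Theta(d)$ uplink bits per device are necessary and sufficient for centralized regret. The best previous upper bound was $\tilde O(\sqrt M d^3)$ numbers per device.

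## I. Introduction

In a contextual linear bandit, a learner repeatedly picks an action from a changing set and earns a noisy linear reward. If $M$ devices share one unknown parameter, learning separately costs total regret $\tilde O(Md\sqrt T)$ [2]. Pooling all data reduces this to the *centralized regret* $\tilde O(d\sqrt{MT})$. Federated bandit learning asks how much communication this reduction requires.

Most prior work assumes noiseless links. For time-varying decision sets, DisLinUCB [3] attains centralized regret with $\tilde O(M^{1.5}d^3)$ transmitted numbers, using synchronizations that the devices trigger. Private [4], asynchronous [5], finite-action [6] and sketched [7] variants followed. With a fixed schedule, [8] uses $\sqrt{MT}$ synchronizations. Cheaper schemes are known for i.i.d. contexts [9] and for a fixed action set [3], [10], [11]. The $\Omega(Md)$ lower bound of [9] counts the bits that devices *receive*, so it does not apply when the downlink is free.

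On a wireless uplink, AirComp lets simultaneous transmissions add up in a single channel use [12], [13]. Its limits have been studied for static estimation [14], and [15] treats a single bandit client on a Gaussian channel. Wang, Jiang, Liu, Wang and Shi [1] brought AirComp to federated linear bandits in order to reduce communication. They sum Gram matrices over the air and bound the regret in terms of the resulting noise.

However, [1] gives no count of channel uses, no converse and no comparison with orthogonal access. Its synchronization trigger also reaches the server at no cost. How much AirComp gains for bandit learning has thus remained open. Our contributions are as follows.

- **AirComp.** We determine the minimax regret as a function of the number of channel uses. Centralized regret takes $\tilde\Theta(M)$ of them, and no SNR removes the factor $M$.
- **TDMA converse.** We prove that centralized regret takes $\tilde\Omega(Md/s)$ orthogonal channel uses, even with a free downlink. The hard instance only asks each device to avoid the directions it played recently.
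- **TDMA scheme.** We match this bound along the whole trade-off. Devices never send a Gram matrix. They send a few sampled actions and answer scalar queries along $\tilde O(d)$ directions.

Several ingredients are borrowed. We use truncated channel inversion [13], action elimination [19], dyadic grouping [20], leverage-score sampling [21] and sampled distributed counting [22]. The TDMA converse adapts the score–information inequality of [16] and the product structure of transcripts used in [17]. The AirComp converse is related to lower bounds for batched bandits [18].

*Notations:* $\|x\|_A^2=x^\top Ax$, and $\preceq$ is the semidefinite order. The symbols $c,C$ denote positive absolute constants that may change between lines. We set $L=C_0\log(2MT)$ for a large absolute constant $C_0$. A tilde on $O,\Omega,\Theta$ hides powers of $L$.

## II. System Model

### A. Federated Linear Bandits

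In round $t\in[T]$, device $i\in[M]$ privately receives a decision set $\mathcal D_{i,t}\subset\mathbb R^d$. It plays $x_{i,t}\in\mathcal D_{i,t}$ and observes $y_{i,t}=\langle x_{i,t},\theta^*\rangle+\eta_{i,t}$. The *gap* of $x$ is $\max_{x'\in\mathcal D_{i,t}}\langle x'-x,\theta^*\rangle$. The regret $\mathcal R(T)$ is the sum of the gaps of all $MT$ actions played.

### B. Communication Model

After each round, the server may open any number of *slots*, one after another. It decides using only its past observations and its own randomness. In each slot, fresh independent coefficients $h_i\sim\mathcal{CN}(0,1)$ are revealed to everyone, and the server receives

$$Y=\sum_{i=1}^M h_iX_i+N,\qquad N\sim\mathcal{CN}(0,1),\qquad |X_i|^2\le P .$$

Here $P$ is the SNR, and we write $s=\min\{1,P\}$. An **AirComp scheme** may use arbitrary encoders. In a **TDMA scheme**, the server names one device after seeing the coefficients, and the others stay silent.

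As in [1], the downlink is free and error-free. Unlike [1], we use a peak power constraint and independent fading across slots, and we provide no free trigger.

Let $R_{\rm air}(n)$ and $R_{\rm tdma}(n)$ be the minimax expected regrets of schemes that never open more than $n$ slots. The worst case is taken over the environments of Section III-A.

### C. Learning Schemes

Both schemes cut time into *intervals*. In interval $j$, device $i$ incurs a *load* $q_{ij}\in[0,1]$, which reflects its uncertainty. After the interval, the server polls and obtains an unbiased estimate $B_j$ of $\bar q_j=\frac1M\sum_iq_{ij}$.

- In an AirComp poll, each device with $|h_i|\ge1$ sends $\sqrt s\,q_{ij}/h_i$. Then $B_j$ is the average of $e\,\mathrm{Re}(Y)/(M\sqrt s)$ over $\lceil1/(Ms)\rceil$ slots.
- In a TDMA poll, a uniformly drawn device $i$ sends one Bernoulli$(q_{ij})$ bit $B_j$.

An *epoch* is completed when the sum of its $B_j$ reaches $3L$. The load of an epoch is the sum of its $\bar q_j$.

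**Algorithm 1 (AirComp).** Fix $m\le M$. Intervals have $\tau=\lceil T/m\rceil$ rounds. Set $\beta=20dL$, $\tilde V=I$ and $\bar\theta=0$.

1. At the start of an epoch, set $G=\tilde V/\beta$, $W_i=0$ and $b_i=0$.
2. In each round, device $i$ computes
$$\tilde\theta=(G+W_i)^{-1}(G\bar\theta+b_i),\quad \ell_i=\log\frac{\det(G+W_i)}{\det G},\quad w(x)=\big(1+\sqrt{2L+\ell_i}\big)\|x\|_{(G+W_i)^{-1}}.$$
It plays a maximizer $x$ of $\langle x,\tilde\theta\rangle+w(x)$. It then adds $xx^\top$ to $W_i$ and $xy$ to $b_i$.
3. The load is $q_{ij}=\min\{1,c_{ij}\}$, where $c_{ij}=\tau^{-1/2}\sum_{t\in j}\min\{1,w(x_{i,t})\}$.
4. When an epoch is completed, the server computes $V=I+\sum xx^\top$ and $b=\sum xy$ over the air, summing over all devices and rounds so far. It broadcasts the rounded matrix $\tilde V$ and $\bar\theta=\tilde V^{-1}\tilde b$, where $\tilde b$ is the rounded vector.

**Algorithm 2 (TDMA).** Fix $m\le M$ and a large absolute constant $C_1$. Set

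$$\tau=\frac Tm,\quad\gamma=C_1dL^3,\quad\Lambda=d\sqrt m,\quad\varepsilon_0=\frac d{\sqrt\tau},\quad\varepsilon_1=\frac\gamma{m\sqrt\tau}.$$

Intervals have $\lfloor\tau/d\rfloor$ rounds. The public state starts at $H=I$ and $\bar\theta=0$. In each round, a device acts as follows.

1. *Screening.* From its earlier *private* rounds it forms $W=I+\sum xx^\top$, $\tilde\theta=W^{-1}\sum xy$ and $w(x)=(1+\sqrt{3dL})\|x\|_{W^{-1}}$. It keeps the set
$$\mathcal A=\Big\{x\in\mathcal D_{i,t}:\ \langle x,\tilde\theta\rangle+w(x)\ge\max_{x'\in\mathcal D_{i,t}}\big[\langle x',\tilde\theta\rangle-w(x')\big]\Big\}.$$
The device is *retired* once its total load exceeds $\Lambda-1$. If it is retired, or if $\max_{\mathcal A}w>\varepsilon_0$, the round is private and it plays a maximizer of $w$ in $\mathcal A$.
2. *Public play.* Otherwise it plays a maximizer $x\in\mathcal A$ of $\langle x,\bar\theta\rangle+\bar w(x)$, where $\bar w(x)=\sqrt\gamma\|x\|_{H^{-1}}$. If $\bar w(x)\ge\varepsilon_1$, it *records* the sample with load and weight
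$$\mu=\min\{\bar w(x),\varepsilon_0\}/\sqrt\tau,\qquad\omega=\mu/\|x\|^2_{H^{-1}}.$$
The load $q_{ij}$ is the sum of $\mu$ over its records in interval $j$. It is at most $1$ because $\mu\le d/\tau$.

When epoch $k$ is completed, let the group $\mathcal G_k$ consist of the last $2^\nu$ epochs, where $2^\nu$ is the largest power of two dividing $k$. Let $K_i,b_i,\mu_i$ be the sums of $\omega xx^\top,\omega xy,\mu$ over device $i$'s records in $\mathcal G_k$. The server then does the following.

3. *Survey.* It draws a uniform device $m$ times. The drawn device selects each of its records in $\mathcal G_k$ with probability $\mu/\Lambda$, and none with the remaining probability. It sends $v=\sqrt{\omega/\mu}\,x$, or one bit for "none". Set $\tilde K=\frac\Lambda m\sum vv^\top$.
4. *Directions.* It finds a maximal $\tilde K$-orthonormal family of vectors $u_a$ with $\tilde Ku_a=\lambda_aHu_a$ and $\lambda_a\ge1$. Set $g_a=\tilde Ku_a$.
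5. *Reports.* For each $a$, it averages the scalar $u_a^\top(b_i-K_i\bar\theta)$ over $m$ uniformly drawn devices. It repeats this $\lceil8L\rceil$ times and sets $z_a$ to the median plus $\langle g_a,\bar\theta\rangle$.
6. *Update.* It broadcasts $H=I+\sum g_ag_a^\top$ and $\bar\theta=H^{-1}\sum g_az_a$, summing over all directions of all epochs so far.

All draws are with replacement. Real numbers are sent with $O(L)$ bits by Lemma 2 below. Either scheme stops communicating if its budget runs out.

## III. Theoretical Regret Analysis

### A. Preliminaries

**Assumption 1.** We have $\|\theta^*\|\le1$, and each $\mathcal D_{i,t}$ is a nonempty compact subset of the unit ball. It may depend on $\theta^*$ and on everything that happened before round $t$.

**Assumption 2.** Given the past and the actions of round $t$, the noises $\eta_{1,t},\dots,\eta_{M,t}$ are independent, centered and $1$-sub-Gaussian.

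**Assumption 3.** We have $M\ge d^2$ and $T\ge10d^2M$.

**Lemma 1 (known inequalities).**

(a) [2, Theorem 1 and Lemma 11] Let $B\succ0$ be known at the start. Let $z_1,z_2,\dots$ be predictable vectors, let $\eta_1,\eta_2,\dots$ be conditionally $1$-sub-Gaussian, and put $B_k=B+\sum_{l\le k}z_lz_l^\top$. With probability at least $1-e^{-u}$, for all $k$,

$$\Big\|\sum_{l\le k}z_l\eta_l\Big\|^2_{B_k^{-1}}\le2u+\log\frac{\det B_k}{\det B}.$$

Also, $\sum_{l\le k}\min\{1,\|z_l\|^2_{B_{l-1}^{-1}}\}\le2\log(\det B_k/\det B)$ always holds.

(b) [23, Theorem 1.4] Let $A_l\succeq0$ be independent $d\times d$ matrices with $\|A_l\|\le r$ and $\|\sum\mathbb EA_l\|\le v$. Then $\|\sum(A_l-\mathbb EA_l)\|\le u$, except with probability $2d\exp(-u^2/(2rv+2ru/3))$.

**Lemma 2 (sums and polls).**

(a) If each device holds one bit, the server can compute their sum in $O(L/s)$ slots with error probability at most $e^{-L}$. If only one device takes part, this is a TDMA transmission.

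(b) In both algorithms, except with probability $O(T^2e^{-L})$, every epoch has load at most $9L$ and every completed epoch has load at least $L$.

### B. Regret Analysis

Assumptions 1–3 hold throughout. All proofs are in the Appendix.

**Theorem 1 (converse).** Let $C_P=\log(1+P(1+\log M))$. For every $n$,

$$\text{(a)}\ \ R_{\rm air}(n)\ge cMd\sqrt{\frac T{\min\{n+d,\,M\}}},\qquad\text{(b)}\ \ R_{\rm tdma}(n)\ge cMd\sqrt{\frac T{\min\{1+nC_P/d,\,M\}}}.$$

**Theorem 2 (AirComp).** If $n\ge Cd^3L^3/s$, then

$$R_{\rm air}(n)\le CL^{5/2}Md\sqrt{T/\min\{n,M\}}.$$

**Theorem 3 (TDMA).**

(a) If $\min\{ns/d,M\}\ge Cd^4L^{12}$, then

$$R_{\rm tdma}(n)\le CL^6Md\sqrt{T/\min\{ns/d,M\}}.$$

(b) For every $M\ge d^2$, regret $CL^3d\sqrt{MT}$ is attainable with $O(MdL^7)$ uplink bits, and hence with $O(MdL^8/s)$ TDMA slots.

If $P\le MT$, then $C_P=O(sL)$, and the three theorems combine as follows.

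**Corollary 1 (the AirComp gain).** Let $P\le MT$. In the ranges of Theorems 2 and 3(a), respectively,

$$R_{\rm air}(n)=\tilde\Theta\bigg(Md\sqrt{\frac T{\min\{n,M\}}}\bigg),\qquad R_{\rm tdma}(n)=\tilde\Theta\bigg(Md\sqrt{\frac T{\min\{ns/d,M\}}}\bigg).$$

If $M\ge d^3L^3/s$, centralized regret takes $\tilde\Theta(M)$ slots with AirComp and $\tilde\Theta(Md/s)$ slots with TDMA.

**Remark 1.** The proofs give two further conclusions.

- *The trigger hides the whole dependence on $M$.* Apart from its polls, Algorithm 1 uses only $O(d^3L^3/s)$ slots. Yet Theorem 1(a) holds even if a slot reveals all of the devices' data. The server must spend slots to notice that the decision sets have changed.
- *The digital problem is settled as well.* Theorem 1(b) uses only that the server's record factorizes over devices and carries at most $nC_P$ nats. Noiseless protocols in which devices send $n$ bits at times of their own choosing also factorize, and their record has entropy $O(nL)$. Together with Theorem 3(b), this shows that centralized regret takes $\tilde\Theta(Md)$ uplink bits, with or without triggers.

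## IV. Impacts of Key Parameters

This section interprets Corollary 1. No simulations are reported.

*SNR.* With AirComp, a low SNR only raises the one-time cost $\tilde O(d^3/s)$, because the polls of many devices add coherently. With TDMA, it multiplies the whole budget by $1/s$.

*Dimension.* At constant SNR, the gain is $\tilde\Theta(d)$. The TDMA bottleneck is statistical: each device's information can be spread over $d$ directions, and one bit conveys only one direction's worth. The AirComp bottleneck is the delay in detecting a change.

*Number of devices.* Both access methods need a budget linear in $M$ to reach centralized regret. Adding devices does not widen the gap between them.

## V. Conclusion

We characterized the regret of federated linear bandits per channel use, up to logarithmic factors, for both AirComp and TDMA. The advantage of AirComp is $d/\min\{1,\mathrm{SNR}\}$. We have not optimized the logarithmic factors or the polynomial thresholds, and the trade-off below those thresholds is not determined here. Theorem 1(b) uses history-dependent decision sets, and we make no claim that the factor $d$ persists when all sets are fixed in advance.

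## References

[1] J. Wang, Y. Jiang, X. Liu, T. Wang, Y. Shi, "Federated linear bandit learning via over-the-air computation," arXiv:2308.13298, 2023.

[2] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári, "Improved algorithms for linear stochastic bandits," NeurIPS, 2011.

[3] Y. Wang, J. Hu, X. Chen, L. Wang, "Distributed bandit learning: Near-optimal regret with efficient communication," ICLR, 2020.

[4] A. Dubey, A. Pentland, "Differentially-private federated linear bandits," NeurIPS, 2020.

[5] J. He, T. Wang, Y. Min, Q. Gu, "A simple and provably efficient algorithm for asynchronous federated contextual linear bandits," NeurIPS, 2022.

[6] L. Fan, R. Zhou, C. Tian, C. Shen, "Federated linear bandits with finite adversarial actions," NeurIPS, 2023.

[7] H. Yang, H. Xie, X. Liu, D. Lian, "Scaling federated linear contextual bandits via sketching," arXiv:2605.00500, 2026.

[8] X. Zhou, S. R. Chowdhury, "On differentially private federated linear contextual bandits," ICLR, 2024.

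[9] S. Amani, T. Lattimore, A. György, L. F. Yang, "Distributed contextual linear bandits with minimax optimal communication cost," ICML, 2023.

[10] S. Salgia, Q. Zhao, "Distributed linear bandits under communication constraints," ICML, 2023.

[11] I. Lau, D. McMorrow, K. Jamieson, J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[12] B. Nazer, M. Gastpar, "Computation over multiple-access channels," IEEE Trans. Inf. Theory, 2007.

[13] G. Zhu, Y. Wang, K. Huang, "Broadband analog aggregation for low-latency federated edge learning," IEEE Trans. Wireless Commun., 2020.

[14] C.-Z. Lee, L. P. Barnes, A. Özgür, "Over-the-air statistical estimation," arXiv:2103.04014, 2021.

[15] P. Mayekar, J. Scarlett, V. Y. F. Tan, "Communication-constrained bandits under additive Gaussian noise," ICML, 2023.

[16] L. P. Barnes, A. Özgür, "Fisher information and mutual information constraints," ISIT, 2021.

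[17] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," STOC, 2016.

[18] Y. Ruan, J. Yang, Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," STOC, 2021.

[19] P. Auer, "Using confidence bounds for exploitation-exploration trade-offs," JMLR, 2002.

[20] T.-H. H. Chan, E. Shi, D. Song, "Private and continual release of statistics," ACM TISSEC, 2011.

[21] M. B. Cohen, C. Musco, J. Pachocki, "Online row sampling," APPROX, 2016.

[22] G. Cormode, S. Muthukrishnan, K. Yi, "Algorithms for distributed functional monitoring," SODA, 2008.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," Found. Comput. Math., 2012.

## Appendix A: Proof of Theorem 1

The reward noise is standard Gaussian. We draw the environment at random and bound the average regret. It suffices to do so for each fixed value of the random seeds of the server and the devices.

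### Part (b), and the centralized bound

*The instance.* Cut time into blocks of $\lceil d/2\rceil$ rounds. Let $\Pi_{i,t}$ project onto the orthogonal complement of device $i$'s earlier actions in the current block. Let $\mathcal D_{i,t}$ be the unit ball of that complement. Then $\operatorname{tr}\Pi_{i,t}\ge d/2$. Actions within a block are orthogonal, so always

$$\sum_tx_{i,t}x_{i,t}^\top\preceq\kappa I,\qquad\kappa=3T/d.\tag{1}$$

Set $J=\min\{MT,\ 2T+4\kappa nC_P\}$ for a TDMA scheme, and $J=MT$ for an AirComp scheme. Draw $\theta^*=\theta\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=d/(100J)$. The event $\|\theta\|>1$ is removed at the end.

Let $\mathcal Y$ be the server's record of all coefficients and outputs. Let $\eta_i$ be device $i$'s noise sequence, and put $S_i=\sum_tx_{i,t}\eta_{i,t}$ and $S=\sum_iS_i$. We claim that for each $i$,

$$\mathbb E\big\|\mathbb E[S\mid\mathcal Y,\theta,\eta_i]\big\|^2\le J.\tag{2}$$

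*Proof of (2).* The bound $MT$ follows from $\mathbb E\|S\|^2\le MT$. For the other bound, consider a TDMA scheme and fix $\theta$.

Each slot output depends on the earlier record and on the noise of a single device. For fixed $\mathcal Y$, the joint density of $(\eta_1,\dots,\eta_M,\mathcal Y)$ therefore factorizes over devices. Thus the $\eta_j$ are independent given $\mathcal Y$. Let $D_j(\mathcal Y)$ be the relative entropy of the conditional law of $\eta_j$ from its prior. Then

$$\sum_j\mathbb E\,D_j(\mathcal Y)=I(\eta_1,\dots,\eta_M;\mathcal Y\mid\theta)\le n\,\mathbb E\log\big(1+P\max_j|h_j|^2\big)\le nC_P.$$

The first inequality uses the chain rule and the Gaussian capacity bound in each slot. The second uses $\mathbb E\max_j|h_j|^2\le1+\log M$.

Now hold the value of $\mathcal Y$ fixed and draw $\eta_j$ from its prior. Each $x_{j,t}$ is then a function of the earlier noises, so (1) gives $\mathbb Ee^{\langle v,S_j\rangle}\le e^{\kappa\|v\|^2/2}$ for all $v$. The Donsker–Varadhan inequality yields

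$$\langle v,\mathbb E[S_j\mid\mathcal Y,\theta]\rangle\le D_j(\mathcal Y)+\kappa\|v\|^2/2.$$

Optimizing over $v$ gives $\|\mathbb E[S_j\mid\mathcal Y,\theta]\|^2\le2\kappa D_j(\mathcal Y)$.

For $j\ne k$, conditional independence gives

$$\mathbb E\big\langle\mathbb E[S_j\mid\mathcal Y,\theta],\mathbb E[S_k\mid\mathcal Y,\theta]\big\rangle=\mathbb E\langle S_j,S_k\rangle=0,$$

since the two martingales have orthogonal increments. Finally,

$$\mathbb E[S\mid\mathcal Y,\theta,\eta_i]=S_i+\sum_{j\ne i}\mathbb E[S_j\mid\mathcal Y,\theta].$$

Its second moment is at most $2T+4\kappa nC_P$, which proves (2).

*From (2) to regret.* Given all rewards and $\mathcal Y$, the posterior of $\theta$ is Gaussian, and its log-density has gradient $S-\theta/\sigma^2$. Write $x=x_{i,t}$ and $\Pi=\Pi_{i,t}$. Both are functions of these data, so integration by parts gives

$$\mathbb E\langle x,\theta\rangle=\sigma^2\,\mathbb E\langle x,S\rangle,\qquad\mathbb E\|\Pi\theta\|^2=\sigma^2\,\mathbb E\operatorname{tr}\Pi+\sigma^2\,\mathbb E\langle\Pi\theta,S\rangle.$$

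The vectors $x$ and $\Pi\theta$ are also functions of $(\mathcal Y,\theta,\eta_i)$. By (2), Cauchy–Schwarz and $\sigma\sqrt J=\sqrt d/10$,

$$\mathbb E\langle x,\theta\rangle\le0.1\,\sigma\sqrt d,\qquad\mathbb E\|\Pi\theta\|^2\ge0.4\,\sigma^2d.$$

Since $\mathbb E\|\theta\|^4\le3\sigma^4d^2$, Hölder's inequality gives

$$\mathbb E\|\Pi\theta\|\ge\frac{(0.4\,\sigma^2d)^{3/2}}{(3\sigma^4d^2)^{1/2}}\ge0.146\,\sigma\sqrt d.$$

The gap of $x$ is $\|\Pi\theta\|-\langle x,\theta\rangle$, so its mean is at least $0.046\,\sigma\sqrt d$.

The event $\|\theta\|>1$ contributes at most $2\mathbb E\|\theta\|^4\le6\sigma^4d^2$ to this mean. This is below $0.006\,\sigma\sqrt d$, because $\sigma^2d\le d^2/(100T)\le10^{-3}$. Hence some $\theta^*$ in the unit ball has expected regret at least

$$0.04\,MT\sigma\sqrt d=0.004\,MTd/\sqrt J.$$

This proves (b). It also proves $R_{\rm air}(n)\ge cd\sqrt{MT}$, which is (a) when $n+d\ge M$.

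### Part (a) for $n+d\le M$

Set $Q=2\lceil4(n+d)/d\rceil$, $\tau=\lfloor T/(dQ)\rfloor$ and $\delta=1/(4\sqrt\tau)$. By Assumption 3, $\tau\ge d^2$ and $\tau\ge T/(20(n+d))$. Draw $\theta^*$ uniformly from $\{\pm\delta\}^d$, so that $\|\theta^*\|\le1$.

Cut the first $dQ\tau$ rounds into $d$ phases, each with $Q$ windows of $\tau$ rounds. In phase $k$, choose one window uniformly and call it the *burst*. During the burst, every device has the set $\{e_k,-e_k\}$. At all other times the set is $\{0\}$.

The *null run* of phase $k$ has the same past and the same randomness as the real run, but no burst in that phase. The two runs agree until the burst begins. Let $Z_k$ count the windows, among the first $Q/2$, in which the null run opens a slot.

With probability $1/2$, independently of $Z_k$, the burst lies in the second half. The real run then opens at least $Z_k$ slots in phase $k$. Hence $\sum_k\mathbb EZ_k\le2n$. The expected number of bursts that fall in a slot-free window of the null run is therefore at least

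$$\sum_k\frac{Q/2-\mathbb EZ_k}Q\ge\frac d2-\frac{2n}Q\ge\frac d4.$$

Whether a window is slot-free is decided by the server's information at its start. That information is independent of $\theta^*_k$, and it is the same in both runs. During such a burst, a device learns about $\theta_k^*$ only from at most $\tau$ rewards of its own.

The relative entropy between the two signs is then at most $2\tau\delta^2=1/8$. By Pinsker's inequality, the device errs with probability at least $3/8$ in each round, and each error costs $2\delta$. The expected regret is at least

$$\frac d4\cdot M\tau\cdot\frac{3\delta}4=\frac3{64}Md\sqrt\tau.\qquad\blacksquare$$

## Appendix B: Proofs of Lemma 2 and Theorem 2

### Proof of Lemma 2

(a) Use $6r$ slots, where $r=\lceil CL/s\rceil$. A device holding a one sends $\sqrt s/h_i$ in the first $r$ slots with $|h_i|\ge1$. Each slot has this property with probability $1/e$. So all devices find $r$ such slots, except with probability $Me^{-cr}$.

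The real parts of the outputs then add up to $r\sqrt s$ times the desired integer, plus $\mathcal N(0,3r)$ noise. Rounding fails with probability at most $2e^{-rs/24}$.

(b) For a TDMA poll, conditionally on the past, $\mathbb Ee^{B_j}\le e^{2\bar q_j}$ and $\mathbb Ee^{-B_j}\le e^{-\bar q_j/2}$. For any fixed range of consecutive intervals, except with probability $2e^{-L}$, we thus have

$$\sum B_j\le2\sum\bar q_j+L,\qquad\sum\bar q_j\le2\sum B_j+2L.$$

For an AirComp poll, $B_j-\bar q_j$ is conditionally sub-Gaussian with variance proxy $e^2/(4M)+e^2/(2M)\le6/M$. There are at most $M$ polls. So $|\sum(B_j-\bar q_j)|\le L$ on any fixed range, except with probability $e^{-L}$.

In both cases, a union bound over ranges and the stopping rule give the claim. $\blacksquare$

### Conventions for the upper bounds

We take union bounds over polynomially many events, each failing with probability $O(e^{-L})$. These include Lemma 2 and $|\eta_{i,t}|\le\sqrt{2L}$. For large $C_0$, they all hold with probability at least $1-1/(MT)$. Failure adds at most $2$ to the expected regret, so we work on this event.

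On it, all transmitted numbers are bounded by a polynomial in $MT$. Thus $O(L)$ bits give precision $(MT)^{-C'}$ for any fixed $C'$. Sums of real numbers are computed digit by digit with Lemma 2(a).

### Proof of Theorem 2

Take $m=\min\{M,\lfloor n/2\rfloor\}$.

*Step 1: confidence.* Rounding errors in $\tilde V$ and $\tilde b$ have norm at most $1/2$, so $\tilde V\succeq V/2$. We also have $\log\det V\le dL$. Lemma 1(a) gives

$$\|\bar\theta-\theta^*\|_{\tilde V}\le\sqrt2\,\big(2+\sqrt{2L+dL}\big)\le\sqrt\beta.$$

Hence $\|\bar\theta-\theta^*\|_G\le1$. Applying Lemma 1(a) within an epoch, with $B=G$, gives $|\langle x,\tilde\theta-\theta^*\rangle|\le w(x)$ for all $x$. Each played action therefore has gap at most $2\min\{1,w\}$.

Fix an epoch, and let $W_i,\ell_i$ denote their final values in it. By the second part of Lemma 1(a),

$$Q_i:=\sum_t\min\{1,w(x_{i,t})\}^2\le C(L+\ell_i)\ell_i.\tag{3}$$

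*Step 2: local uncertainty is paid for by global progress.* Let $V$ be the exact Gram matrix at the start of the epoch. Put

$$X_i=V^{-1/2}W_iV^{-1/2},\qquad f(X)=\log\det(I+X),\qquad\Delta=f\Big(\sum_iX_i\Big).$$

The values $\Delta$ sum to at most $dL$ over all epochs. Since $G\succeq V/(2\beta)$, we have $\ell_i\le f(2\beta X_i)$.

The function $f$ is increasing and concave, and $f(\alpha X)\le\max\{1,\alpha\}f(X)$. So any $p$ devices satisfy

$$\sum\ell_i\le p\,f\Big(\frac{2\beta}p\sum X_i\Big)\le\max\{p,2\beta\}\,\Delta.$$

Apply this to the devices with $\ell_i>\Delta$. There must be fewer than $2\beta$ of them, and their $\ell_i$ sum to at most $2\beta\Delta$. Hence

$$\frac1M\sum_i\ell_i\le\Big(1+\frac{2\beta}M\Big)\Delta,\qquad\frac1M\sum_i\ell_i^2\le\Big(1+\frac{4\beta^2}M\Big)\Delta^2.$$

With $M\ge d^2$ and (3), this gives $\frac1M\sum_iQ_i\le CL^2(1+\Delta)^2$.

*Step 3: regret of an epoch.* Let $\mu_i=\sum_jq_{ij}$. At most $\mu_i$ intervals have $c_{ij}>1$, and they contain at most $\mu_i\tau$ rounds. Cauchy–Schwarz gives

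$$\sum_jc_{ij}\le\mu_i+\sqrt{\mu_iQ_i}.$$

The average of the $\mu_i$ is at most $9L$. By Cauchy–Schwarz over devices and Step 2, the regret of the epoch is at most $CM\sqrt\tau\,L^{3/2}(1+\Delta)$.

*Step 4: number of epochs.* At most $dL$ epochs have $\Delta\ge1$. Consider a completed epoch with $\Delta<1$ that has $p$ intervals. Then $\operatorname{tr}\sum_iX_i\le e^\Delta-1<2$, so $\sum_i\ell_i\le4\beta$. By (3),

$$L\le\frac1M\sum_{i,j}c_{ij}\le\frac1M\sum_i\sqrt{pQ_i}\le CL\sqrt{pd/M}.$$

Thus $p\ge cM/d$. There are at most $M$ intervals in total, so there are $O(d)$ such epochs.

Altogether there are $O(dL)$ epochs. Summing Step 3 over them gives regret $CL^{5/2}Md\sqrt\tau$.

The polls use at most $m+1/s$ slots. The sums use $O(dL\cdot d^2\cdot L\cdot L/s)$ slots. Both fit within the budget. $\blacksquare$

## Appendix C: Proof of Theorem 3

For part (a), take $m=\lfloor\min\{M,\ cns/(dL^6)\}\rfloor$. The hypothesis gives $m\ge(d\gamma)^2$, that is,

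$$\Lambda\gamma\le m\le M.\tag{4}$$

Every record satisfies

$$\omega\le\frac\gamma{\bar w(x)\sqrt\tau}\le m.$$

Let $H_k,\bar\theta_k$ be the public state during epoch $k$. The matrices $H_k$ increase with $k$. Let $K^{(k)}=\frac1M\sum\omega xx^\top$, summed over all records of epoch $k$, and let $V_k=I+\sum_{l\le k}K^{(l)}$. We prove by induction that

$$V_{k-1}\preceq3L\,H_k,\qquad\|\bar\theta_k-\theta^*\|^2_{H_k}\le\gamma.\tag{5}$$

This holds for $k=1$. Suppose it holds up to $k$, and that epoch $k$ is completed. Write $H=H_k$ and $\bar\theta=\bar\theta_k$. For the group $\mathcal G_k$, put

$$\xi_i=b_i-K_i\theta^*,\qquad K=\frac1M\sum_iK_i,\qquad\xi=\frac1M\sum_i\xi_i,\qquad\bar\mu_k=\frac1M\sum_i\mu_i.$$

The choice of weights and the retirement rule give $K_i\preceq\mu_iH\preceq\Lambda H$.

*Step 1: there are few epochs.* The load of epoch $k$ equals $\operatorname{tr}(H^{-1}K^{(k)})$ and lies in $[L,9L]$. By (5),

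$$K\preceq V_k\preceq12L\,H,\qquad\det V_k\ge\big(1+\operatorname{tr}(V_{k-1}^{-1}K^{(k)})\big)\det V_{k-1}\ge\tfrac43\det V_{k-1}.\tag{6}$$

Since $V_k\preceq(1+mT)I$, we get $k\le dL$ and $\log\det V_k\le dL$.

Groups of equal size are disjoint, so each epoch lies in at most $L$ groups. Hence

$$\sum_{l\le k}\bar\mu_l\le9dL^3.\tag{7}$$

*Step 2: the survey is accurate.* Condition on the past. Before rounding, $\tilde K$ is a sum of independent positive semidefinite matrices and has mean $K$. Each sent vector satisfies $\|v\|_{H^{-1}}\le1$. After whitening by $H$, each summand thus has norm at most $\Lambda/m\le1/\gamma$.

Put $\epsilon=1/(10\sqrt{dL})$. Apply Lemma 1(b) with $r=1/\gamma$, $v=12L$ and $u=\epsilon/2$, leaving the other $\epsilon/2$ for rounding. For large $C_1$,

$$-\epsilon H\preceq\tilde K-K\preceq\epsilon H.\tag{8}$$

By a Chernoff bound, at most $2m\bar\mu_k/\Lambda$ vectors are sent. The number of directions is therefore at most $\operatorname{tr}(H^{-1}\tilde K)\le4\bar\mu_k$. Also $\|v\|^2\le\gamma/\varepsilon_1^2$, so all public matrices remain polynomially bounded.

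Let $U$ be the matrix with columns $u_a$. By construction,

$$U^\top HU\preceq I,\qquad\tilde K\preceq H+\sum_ag_ag_a^\top=H_{k+1}.$$

With (8), this gives $K\preceq2H_{k+1}$. The same bound holds for every earlier group. The epochs $1,\dots,k$ split into at most $L$ groups, following the binary expansion of $k$. Hence $V_k\preceq3L\,H_{k+1}$, which is the first half of (5).

*Step 3: the reports are accurate.* Let $u$ be one of the directions. Then $u^\top Hu\le1$ and $u^\top Ku\le2$. Up to rounding, device $i$ reports

$$u^\top K_i(\theta^*-\bar\theta)+\langle u,\xi_i\rangle.$$

By Cauchy–Schwarz, (4) and (5), the first term has mean square

$$\frac1M\sum_i\big(u^\top K_i(\theta^*-\bar\theta)\big)^2\le\frac1M\sum_i(u^\top K_iu)\,\Lambda\gamma\le2m.$$

The second term needs care, because $u$ depends on the noise. Take a net of the unit ball with sufficiently small inverse-polynomial spacing. It has $e^{O(dL)}$ points.

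For each net point $u'$ and each starting epoch, apply Lemma 1(a) in $\mathbb R^M$. Use $B=m\Lambda I$, and give a record of device $i$ the feature $\omega\langle u',x\rangle e_i$. After a union bound,

$$\sum_i\frac{\langle u',\xi_i\rangle^2}{m\Lambda+\phi_i}\le CdL+\sum_i\frac{\phi_i}{m\Lambda},\qquad\text{where }\ \phi_i=\sum\omega^2\langle u',x\rangle^2\le m\,u'^\top K_iu'.$$

Since $H\succeq I$, the vector $u$ lies in the unit ball. Its nearest net point satisfies $u'^\top Hu'\le2$, $u'^\top Ku'\le3$ and $|\langle u-u',\xi_i\rangle|\le1$ for all $i$. Thus $\phi_i\le2m\Lambda$ and $\sum_i\phi_i\le3mM$. Using (4),

$$\frac1M\sum_i\langle u,\xi_i\rangle^2\le C\Big(\frac{m\Lambda dL}M+m\Big)\le Cm.$$

An average of $m$ reports therefore has variance $O(1)$. By Chebyshev's and Hoeffding's inequalities, the median differs from the population mean by an error $\zeta_a$ with $|\zeta_a|\le C$. This constant includes rounding and does not depend on $C_1$.

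*Step 4: confidence.* By the definition of $z_a$,

$$z_a-\langle g_a,\theta^*\rangle=\langle u_a,\xi\rangle+u_a^\top(K-\tilde K)(\theta^*-\bar\theta)+\zeta_a.\tag{9}$$

We bound the sum of squares of each term over all directions of epochs $1,\dots,k$.

- *Reward noise.* Let $V^-=V_{k-|\mathcal G_k|}$, which is known when the group starts. Apply Lemma 1(a) with $B=V^-$ and features $\omega x/M$. Their Gram matrix is at most $(m/M)K\preceq K$, and $V^-+K=V_k$. With (6),
$$\|U^\top\xi\|^2\le12L\,\|\xi\|^2_{V_k^{-1}}\le12L\Big(2L+\log\frac{\det V_k}{\det V^-}\Big).$$
There are at most $dL$ groups, and each epoch lies in at most $L$ of them. The total is at most $36dL^3$.
- *Survey error.* By (5) and (8), each group contributes at most $\epsilon^2\gamma$. The total is at most $\gamma/100$.
- *Sampling error.* By (7) and Step 2, there are at most $36dL^3$ directions. The total is at most $CdL^3$.

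Let $\mathbf e$ be the vector of all the errors (9). The ridge formula gives

$$\bar\theta_{k+1}-\theta^*=H_{k+1}^{-1}\Big(\sum_ag_a\mathbf e_a-\theta^*\Big).$$

Since $H_{k+1}=I+\sum g_ag_a^\top$, it follows that

$$\|\bar\theta_{k+1}-\theta^*\|^2_{H_{k+1}}\le2+2\|\mathbf e\|^2\le CdL^3+0.06\,\gamma\le\gamma$$

for large $C_1$. This completes the induction.

*Step 5: regret.* By Lemma 1(a), the private widths satisfy $|\langle x,\tilde\theta-\theta^*\rangle|\le w(x)$. So $\mathcal A$ contains an optimal action, and every action in $\mathcal A$ has gap at most $4\max_{\mathcal A}w$. Over the private rounds of one device, Lemma 1(a) also gives

$$\sum\min\{1,w\}^2\le Cd^2L^2.$$

By Step 1, the total load of all devices is $O(MdL^2)$. There are four kinds of rounds.

- *Private rounds before retirement.* Here $\min\{1,w\}\ge\varepsilon_0$, because $\varepsilon_0\le1$ by Assumption 3. They cost each device at most $Cd^2L^2/\varepsilon_0=CdL^2\sqrt\tau$.
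- *Rounds after retirement.* By Cauchy–Schwarz, they cost a retired device at most $CdL\sqrt T=CL\Lambda\sqrt\tau$. Only $O(MdL^2/\Lambda)$ devices retire.
- *Unrecorded public rounds.* By (5) and optimism, the gap is at most $2\bar w(x)<2\varepsilon_1$. They cost each device at most $2T\varepsilon_1=2\gamma\sqrt\tau$.
- *Recorded rounds.* The gap is at most $\min\{2\bar w(x),4\varepsilon_0\}\le4\mu\sqrt\tau$. Their total cost is $O(MdL^2\sqrt\tau)$.

Adding these gives $\mathcal R(T)\le CL^3Md\sqrt{T/m}$.

*Step 6: slots.* The polls use $O(md)$ bits. The surveys use $O(mdL)$ one-bit replies. By (7), they also send $O(mdL^3/\Lambda)$ vectors of $O(dL)$ bits each. The reports use $O(dL^3\cdot mL\cdot L)$ bits.

The total is $O(mdL^5)$ bits. By Lemma 2(a), this takes $O(mdL^6/s)\le n$ slots, which proves (a).

*Part (b).* Take $m=M$, let no device retire, and make two changes.

1. Every device answers every report query, and the server averages the answers. Then $|\zeta_a|\le1$, and Step 3 is not needed.
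2. Before a survey, each device sends $\hat\mu_i=\lceil\mu_i\rceil$. Let $\hat\mu\le2\bar\mu_k$ be the average of these numbers. The server makes $p=\lceil\gamma\hat\mu\rceil$ draws, choosing device $i$ with probability proportional to $\hat\mu_i$. That device selects each of its records with probability $\mu/\hat\mu_i$. The server sets $\tilde K=(\hat\mu/p)\sum vv^\top$.

The matrix $\tilde K$ is again unbiased. Its whitened summands have norm at most $1/\gamma$, and $\operatorname{tr}(H^{-1}\tilde K)\le4\bar\mu_k$. Condition (4) was used only for the bound on these summands and in Step 3. Steps 1, 2, 4 and 5 therefore hold, and the regret is at most $CL^3d\sqrt{MT}$.

Polls, loads and reports use $O(MdL^4)$ bits. By (7), the surveys use $O(\gamma\cdot dL^3\cdot dL)=O(d^3L^7)$ bits. Since $M\ge d^2$, the total is $O(MdL^7)$ bits. $\blacksquare$
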